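\documentclass[leqno,10pt]{article}
\usepackage[margin=24mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\def\R{\mathbb R}\def\B{\mathbb B}\def\ph{\varphi}\def\ve{\varepsilon}\def\lm{\lambda}
\def\ox{\bar x}\def\oy{\bar y}\def\ov{\bar v}\def\oz{\bar z}
\def\la{\langle}\def\ra{\rangle}\def\Om{\Omega}\def\dd{\delta}
\DeclareMathOperator{\gph}{gph}\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\bd}{bd}\DeclareMathOperator{\inte}{int}
\begin{document}
\begin{center}
{\bf\Large Pointbased Characterizations of Variational Convexity and\\ Variational Sufficiency in Conic Optimization}
\end{center}
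\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract}. Variational strong convexity can be recognized from the generalized Hessian at a single point. Khanh, Mordukhovich, and Phat asked for a counterpart of this fact for variational convexity, and for explicit characterizations of variational sufficiency in nonpolyhedral optimization. We determine when such characterizations exist. For quadratic objectives, the dividing line is polyhedrality. Positive-semidefiniteness at one point is an exact test over a prox-regular set if and only if the set is locally a convex polyhedron, and a convex cone admits a pointbased test of any kind if and only if it is polyhedral. A parallel theorem holds for functions. Over products of any fixed nonpolyhedral definable convex cone, deciding variational sufficiency is co-NP-hard, even at nondegenerate and strictly complementary local minimizers. For general smooth objectives, we find the best possible pointbased necessary and sufficient conditions. We also show that curvature of the feasible set closes the gap between them by turning variational convexity into variational strong convexity.}

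\section{Introduction}

Rockafellar \cite{r19} called a function {\em variationally convex} at a point of its subgradient graph if, around that point, the subgradients and the associated function values are those of a convex minorant. A stationary point with this property is a local minimizer, and it need not be isolated. If the minorant is strongly convex, one speaks of {\em variational strong convexity}.

Khanh, Mordukhovich, and Phat \cite{kmp} characterized both properties of continuously prox-regular functions by the second-order subdifferential, or generalized Hessian. Their criterion for the strong property is {\em pointbased}. As in the tilt-stability theorem of Poliquin and Rockafellar \cite{pr98}, it requires positive-definiteness at the reference point only. Their criterion for variational convexity requires positive-semidefiniteness at {\em all nearby points} of the subgradient graph.

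Two questions are left open in \cite{kmp}. The first, stated before Lemma~5.5 there, asks for a pointbased characterization of variational convexity. The second, stated in Remark~7.5(iv) and Section~8, asks for explicit characterizations of {\em variational sufficiency}, that is, of variational convexity at a stationary point, in nonpolyhedral problems such as second-order cone and semidefinite programs.

Since then, Gfrerer \cite{gf} has removed subdifferential continuity from the criteria and computed the exact bound of variational convexity. Quadratic bundles were brought in by Khanh, Mordukhovich, Phat, and Viet \cite{kmpv}, and Rockafellar's strong variational sufficiency \cite{r23} has been studied in \cite{br,go,mtw,wdzz}. For the nonstrong property, it is known that a zero exact bound is inconclusive \cite{gf,pr26}: the functions $0$ and $-x^4$ have the same Hessian at the origin. This example uses a flat feasible set and a nonquadratic objective. It leaves both questions open for the structured problems
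\begin{equation}\label{P}
\text{minimize}\quad\ph(x):=\ph_0(x)+\psi(x),\qquad x\in\R^n,
\end{equation}
in which the nonsmooth term $\psi$ is prescribed and the smooth objective $\ph_0$ varies. We address them in this setting.

Our {\em principal} result is that, for quadratic objectives, pointbased characterizations of variational convexity {\em characterize polyhedrality}. Positive-semidefiniteness at the reference point is an exact test over a prox-regular set precisely when the set is locally a convex polyhedron (Theorem~\ref{sets}). Over a nonpolyhedral convex cone, {\em no} condition on the generalized Hessian at that point is an exact test (Theorem~\ref{cones}). These two statements need no smoothness or tameness of the set. For functions, a finiteness assumption is needed, and under it the admissible $\psi$ are exactly those with piecewise polyhedral subgradient mappings (Theorem~\ref{functions}).

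The same line separates tractable problems from intractable ones. Over polyhedra, variational sufficiency for a quadratic objective is decided in polynomial time. Over products of {\em any} fixed nonpolyhedral definable convex cone, it encodes copositivity and is {\em co-NP-hard} (Theorem~\ref{dichotomy}). Over the semidefinite cone, it encodes local minimality for an arbitrary quartic polynomial (Theorem~\ref{sdp}). The hard instances are nondegenerate and strictly complementary, so that their strong variational sufficiency is tested by one matrix inequality. Thus the second question has no efficiently verifiable answer unless ${\rm P}={\rm NP}$. Hardness of convexity for quartic polynomials is known from \cite{aopt}; our objectives are quadratic and our feasible sets are convex.

There are also {\em positive} answers for arbitrary ${\cal C}^2$ objectives. We give a condition at the point $\ox$ that characterizes variational convexity up to a smooth term of order $o(\|x-\ox\|^2)$ (Theorem~\ref{flat}). On sufficiently curved feasible sets this condition forces positive-definiteness, and then variational sufficiency {\em coincides} with strong variational sufficiency. We determine exactly when this happens for convex feasible sets and for nonlinear programs with linearly independent active gradients. For semialgebraic feasible sets, it happens for almost every value of $\nabla\ph_0(\ox)$.

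Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:flat} describes what generalized Hessians at one point can detect, and Section~\ref{sec:poly} proves the polyhedrality theorems. Section~\ref{sec:suff} compares variational and strong variational sufficiency. Section~\ref{sec:conic} treats conic programs, and Section~\ref{sec:concl} lists the remaining questions.

\section{Preliminaries and Discussions}\label{sec:prelim}

We use the notation of \cite{m06,rw}. Functions $\ph\colon\R^n\to(-\infty,\infty]$ are proper and lower semicontinuous (l.s.c.). The limiting subdifferential is $\partial\ph$, the limiting normal cone is $N_\Om$, the indicator function is $\dd_\Om$, and $\B_\rho(x)$ is a closed ball. A quadratic function is a polynomial of degree at most two. ``Definable'' refers to an o-minimal structure on the real field \cite{dm}; semialgebraic sets and the exponential cone are examples.

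The {\em generalized Hessian} of $\ph$ at $(x,v)\in\gph\partial\ph$ is the multifunction
$$
\partial^2\ph(x,v)(w):=\big\{z\;\big|\;(z,-w)\in N_{\gph\partial\ph}(x,v)\big\},\qquad w\in\R^n.
$$
With $\inf\emptyset=\infty$, put
$$
\mu_\ph(x,v):=\inf\big\{\la z,w\ra\;\big|\;z\in\partial^2\ph(x,v)(w),\ \|w\|=1\big\}.
$$
We call $\partial^2\ph(x,v)$ {\em positive-semidefinite} if $\mu_\ph(x,v)\ge0$, and {\em positive-definite} if $\la z,w\ra>0$ whenever $z\in\partial^2\ph(x,v)(w)$ and $w\ne0$. For $h\in{\cal C}^2$ we have the sum rule \cite[Proposition~1.121]{m06}
\begin{equation}\label{sum}
\partial^2(\ph+h)\big(x,v+\nabla h(x)\big)(w)=\partial^2\ph(x,v)(w)+\nabla^2h(x)w.
\end{equation}

The function $\ph$ is {\em continuously prox-regular} at $\ox$ for $\ov\in\partial\ph(\ox)$ if $\ph(x)\to\ph(\ox)$ as $(x,v)\to(\ox,\ov)$ in $\gph\partial\ph$, and if for some $r\ge0$
\begin{equation}\label{prox}
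\ph(x')\ge\ph(x)+\la v,x'-x\ra-\tfrac r2\|x'-x\|^2
\end{equation}
for all $x'$ near $\ox$ and all $(x,v)\in\gph\partial\ph$ near $(\ox,\ov)$. Convex functions have this property. So do indicators of preimages of closed convex sets under ${\cal C}^2$ submersions, and adding a ${\cal C}^2$ function preserves it \cite[13.30, 13.32, 13.35]{rw}. A closed set is {\em prox-regular} if its indicator has the property at every point for every normal.

\begin{Definition}[\bf variational convexity and sufficiency]
The function $\ph$ is {\em variationally convex} at $\ox$ for $\ov\in\partial\ph(\ox)$ if there are a convex neighborhood $U\times V$ of $(\ox,\ov)$, a number $\ve>0$, and an l.s.c.\ convex function $\widehat\ph\le\ph$ on $U$ such that
$$
\gph\partial\widehat\ph\cap(U\times V)=\big\{(x,v)\in\gph\partial\ph\cap(U\times V)\;\big|\;\ph(x)<\ph(\ox)+\ve\big\},
$$
with $\widehat\ph(x)=\ph(x)$ for the pairs in this set. It is {\em variationally strongly convex} if $\widehat\ph$ can be taken strongly convex. Following \cite{kmp}, {\em (strong) variational sufficiency} holds in \eqref{P} at $\ox$ if $\ph$ is variationally (strongly) convex at $\ox$ for $0$.
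\end{Definition}

In \cite{r23}, variational sufficiency refers to a perturbed function. We return to that version in Remark~\ref{rock}. The next proposition lists the known results on which we rely. Here $e_\lm\ph(x):=\inf_u\{\ph(u)+\|u-x\|^2/(2\lm)\}$ is the Moreau envelope. Whenever we use it, we assume that $\ph$ is bounded from below. This is arranged by adding the indicator of a small ball around $\ox$, which affects no local property.

\begin{Proposition}[\bf known characterizations]\label{known}
Let $\ph$ be continuously prox-regular at $\ox$ for $\ov$.

{\bf(i)} Each of the following is equivalent to the variational convexity of $\ph$ at $\ox$ for $\ov$:
\begin{itemize}\setlength{\itemsep}{0pt}
\item $\partial\ph$ is monotone around $(\ox,\ov)$ {\rm\cite[Theorem~1]{r19}};
\item \eqref{prox} holds with $r=0$ {\rm\cite[Theorem~1]{r19}};
\item $e_\lm\ph$ is convex around $\ox+\lm\ov$ for all small $\lm>0$ {\rm\cite[Theorem~3.2]{kmp}};
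\item $\mu_\ph\ge0$ on a neighborhood of $(\ox,\ov)$ in $\gph\partial\ph$ {\rm\cite[Theorem~5.2]{kmp}}.
\end{itemize}

{\bf(ii)} Variational strong convexity at $\ox$ for $\ov$, positive-definiteness of $\partial^2\ph(\ox,\ov)$, and $\mu_\ph(\ox,\ov)>0$ are equivalent {\rm\cite[Theorems~5.4 and~5.6]{kmp}}. For $\ov=0$, they mean that $\ox$ is a tilt-stable local minimizer {\rm\cite{pr98}}.
\end{Proposition}

In particular, within this class of functions both properties depend only on the germ of $\gph\partial\ph$ at $(\ox,\ov)$.

\begin{Lemma}[\bf semicontinuity]\label{lsc}
Let $\ph$ be continuously prox-regular at $\ox$ for $\ov$. For small $\ve>0$, the set $G_\ve:=\gph\partial\ph\cap(\B_\ve(\ox)\times\B_\ve(\ov))$ is compact, $\ph$ is continuously prox-regular at its points, and $\mu_\ph$ is l.s.c.\ and bounded from below on it.
\end{Lemma}
\begin{proof}
Let $(x_k,v_k)\in\gph\partial\ph$ converge to a pair $(x,v)$ close to $(\ox,\ov)$. The values $\ph(x_k)$ are bounded. Inequality \eqref{prox} and lower semicontinuity give $\ph(x_k)\to\ph(x)$, and hence $v\in\partial\ph(x)$. This proves the first two claims. The function $\ph+\frac r2\|\cdot\|^2$ satisfies \eqref{prox} with the constant $0$, so $\mu_\ph\ge-r$ by Proposition~\ref{known}(i) and \eqref{sum}. If $\mu_\ph(x,v)>s$, then $\ph-\frac s2\|\cdot-x\|^2$ is variationally strongly convex at $x$ for $v$. Therefore $\mu_\ph\ge s$ around $(x,v)$.
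\end{proof}

\begin{Lemma}[\bf generalized Hessians via Moreau envelopes]\label{moreau}
Let $\ph$ be continuously prox-regular at $\ox$ for $\ov$, and let $\lm>0$ be small. On an open neighborhood $O$ of $\ox+\lm\ov$, the function $F:=e_\lm\ph$ has a Lipschitz gradient, and
$$
\pi(\zeta):=\big(\zeta-\lm\nabla F(\zeta),\nabla F(\zeta)\big)
$$
is a homeomorphism of $O$ onto a neighborhood of $(\ox,\ov)$ in $\gph\partial\ph$. If $A=\nabla^2F(\zeta)$ exists, then
\begin{equation}\label{Axi}
A\xi\in\partial^2\ph\big(\pi(\zeta)\big)(\xi-\lm A\xi)\quad\text{for all }\xi\in\R^n.
\end{equation}
If $F$ is ${\cal C}^2$ around $\zeta$, these pairs exhaust the graph of $\partial^2\ph(\pi(\zeta))$. For convex $\ph$, one may take $\lm=1$ and $O=\R^n$.
\end{Lemma}
\begin{proof}
The claims on $F$ and $\pi$ follow from \cite[Proposition~13.37]{rw}, and from \cite[Theorem~2.26]{rw} in the convex case. The inverse of $\pi$ is $(x,v)\mapsto x+\lm v$. Hence the tangent cone to $\gph\partial\ph$ at $\pi(\zeta)$ is $\{(\eta-\lm A\eta,A\eta)\mid\eta\in\R^n\}$. Since $A$ is symmetric, its orthogonal complement consists of the vectors $(A\xi,-(\xi-\lm A\xi))$, which are thus regular normals. If $F$ is ${\cal C}^2$, the graph is locally a ${\cal C}^1$ manifold and has no other limiting normals.
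\end{proof}

\section{Variational Convexity via Generalized Hessians at One Point}\label{sec:flat}

Call $h\in{\cal C}^2$ {\em flat} at $\ox$ if $h$, $\nabla h$, and $\nabla^2h$ vanish there. By \eqref{sum}, adding a flat function changes none of the mappings $\partial^2\ph(\ox,v)$. So a pointbased condition can only describe variational convexity up to flat terms. We first show that flat functions can absorb any error that vanishes at $\ox$.

\begin{Lemma}[\bf flat functions with prescribed convexity]\label{major}
Let $\omega\colon[0,\infty)\to[0,\infty)$ be nondecreasing with $\omega(t)\to0$ as $t\downarrow0$. Then some function $h$, flat at $\ox$, satisfies $\nabla^2h(x)\succeq\omega(\|x-\ox\|)I$ for all $x$.
\end{Lemma}
\begin{proof}
The function $\theta(t):=\int_2^4\omega(st)\,ds$ is continuous and nondecreasing, and $2\omega(2t)\le\theta(t)\le2\omega(4t)$. Put $h(x):=\int_0^{\|x-\ox\|}\int_0^s\theta(\tau)\,d\tau\,ds$. For $t=\|x-\ox\|>0$, each eigenvalue of $\nabla^2h(x)$ equals $\theta(t)$ or $t^{-1}\int_0^t\theta$. Both numbers lie between $\theta(t/2)/2\ge\omega(t)$ and $\theta(t)$. Hence $h$ is ${\cal C}^2$, is flat at $\ox$, and satisfies the estimate.
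\end{proof}

\begin{Theorem}[\bf pointbased characterizations up to flat terms]\label{flat}
Let $\ph$ be continuously prox-regular at $\ox$ for $\ov$.

{\bf(i)} The function $\ph+h$ is variationally convex at $\ox$ for $\ov$ for {\em some} $h$ flat at $\ox$ if and only if
\begin{equation}\label{fiber}
\partial^2\ph(\ox,v)\ \text{ is positive-semidefinite for all }v\in\partial\ph(\ox)\text{ near }\ov.
\end{equation}

{\bf(ii)} The function $\ph+h$ is variationally convex at $\ox$ for $\ov$ for {\em every} $h$ flat at $\ox$ if and only if $\partial^2\ph(\ox,\ov)$ is positive-definite.
\end{Theorem}
\begin{proof}
Necessity in (i) and sufficiency in (ii) follow from Proposition~\ref{known} and \eqref{sum}.

Assume \eqref{fiber}. Take $G_\ve$ from Lemma~\ref{lsc} so small that $\mu_\ph(\ox,v)\ge0$ whenever $(\ox,v)\in G_\ve$, and put
$$
\omega(t):=\sup\big\{\max\{0,-\mu_\ph(x,v)\}\;\big|\;(x,v)\in G_\ve,\ \|x-\ox\|\le t\big\}.
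$$
This is finite, and it tends to $0$ as $t\downarrow0$ by compactness and semicontinuity. For $h$ from Lemma~\ref{major}, rule \eqref{sum} gives $\mu_{\ph+h}(x,v+\nabla h(x))\ge0$ for all $(x,v)\in G_\ve$. These pairs fill a neighborhood of $(\ox,\ov)$ in $\gph\partial(\ph+h)$, which proves (i).

To finish (ii), let $\mu_\ph(\ox,\ov)\le0$. We claim that there are $(x_k,v_k)\to(\ox,\ov)$ in $\gph\partial\ph$ with
\begin{equation}\label{off}
x_k\ne\ox\quad\text{and}\quad\mu_\ph(x_k,v_k)<1/k.
\end{equation}
Otherwise, for some $s>0$, the function $\vartheta:=\ph-\frac s2\|\cdot-\ox\|^2$ has $\mu_\vartheta(x,v)\ge0$ at all points of $\gph\partial\vartheta$ near $(\ox,\ov)$ with $x\ne\ox$. Apply Lemma~\ref{moreau} to $\vartheta$ with any small $\lm$. The Hessian $A=\nabla^2F(\zeta)$ exists for almost every $\zeta$ near $\ox+\lm\ov$. If $\zeta-\lm\nabla F(\zeta)\ne\ox$, then \eqref{Axi} gives $\la A\xi,\xi\ra\ge\lm\|A\xi\|^2\ge0$. On the set where the Lipschitz mapping $\zeta-\lm\nabla F(\zeta)$ equals $\ox$, its derivative vanishes almost everywhere, so $A=\lm^{-1}I$. Thus $\nabla^2F\succeq0$ almost everywhere near $\ox+\lm\ov$, and $F$ is convex there. By Proposition~\ref{known}(i), $\vartheta$ is variationally convex. This gives $\mu_\ph(\ox,\ov)\ge s$, a contradiction.

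Now put $\omega(t):=\sup\{1/k\mid\|x_k-\ox\|\le t\}$, with the value $0$ if there is no such $k$. Since $x_k\ne\ox$, we have $\omega(t)\to0$ as $t\downarrow0$. For $h$ from Lemma~\ref{major}, \eqref{off} yields $\mu_{\ph-h}(x_k,v_k-\nabla h(x_k))<0$ for every $k$. So $\ph-h$ is not variationally convex at $\ox$ for $\ov$.
\end{proof}

Among all conditions on the mappings $\partial^2\ph(\ox,v)$, condition \eqref{fiber} is therefore the strongest necessary one, and positive-definiteness is the weakest sufficient one. For problem \eqref{P} this has the following meaning.

\begin{Corollary}[\bf existence of pointbased tests for smooth objectives]\label{determ}
Let $\psi$ be continuously prox-regular at $\ox$ for $\oy$. Let $\ph_0$ range over the ${\cal C}^2$ functions with $\nabla\ph_0(\ox)=-\oy$. The following are equivalent:

{\bf(a)} Whether variational sufficiency holds in \eqref{P} at $\ox$ depends only on $\nabla^2\ph_0(\ox)$.

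{\bf(b)} For every $\ph_0$, variational sufficiency at $\ox$ implies strong variational sufficiency.

{\bf(c)} For every $\ph_0$, condition \eqref{fiber} with $\ov=0$ implies that $\partial^2\ph(\ox,0)$ is positive-definite.
\end{Corollary}
\begin{proof}
Theorem~\ref{flat}(ii) gives (a)$\Rightarrow$(b), and Theorem~\ref{flat}(i) gives (b)$\Rightarrow$(c). Under (c), variational sufficiency is equivalent to the positive-definiteness of $\nabla^2\ph_0(\ox)+\partial^2\psi(\ox,\oy)$, which yields (a).
\end{proof}

We call $(\ox,\oy)$ a {\em determining pair} for $\psi$ if these assertions hold. Such pairs are described in Section~\ref{sec:suff}.

\section{Pointbased Characterizations and Polyhedrality}\label{sec:poly}

We now take the objective to be quadratic. This removes the flat terms, so any failure of a pointbased test is due to $\psi$. For functions we need a finiteness assumption.

\begin{Definition}[\bf finitely stratified subgradient graphs]
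We say that $\gph\partial\psi$ is {\em finitely stratified} at one of its points if that point has arbitrarily small relatively open neighborhoods $G$ with the following property: $G$ contains finitely many connected, relatively open ${\cal C}^1$ submanifolds whose union is dense in $G$.
\end{Definition}

This holds for definable $\psi$. Indeed, stratify the intersection of the graph with an open ball \cite{dm}, and keep the strata that lie in the closure of no other stratum. It also holds for $\ph_0+\psi\circ g$ when $\psi$ is definable, $\ph_0$ and $g$ are ${\cal C}^2$, and $\nabla g(\ox)$ is surjective, because that graph is locally a ${\cal C}^1$-diffeomorphic image of a definable one.

\begin{Theorem}[\bf functions admitting pointbased characterizations]\label{functions}
Let $\psi$ be continuously prox-regular at $\ox$ for $\ov$, and consider the following assertions:

{\bf(i)} Near $(\ox,\ov)$, the set $\gph\partial\psi$ agrees with a finite union of convex polyhedra.

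{\bf(ii)} For all $(x,v)\in\gph\partial\psi$ near $(\ox,\ov)$ and all quadratic $q$, the function $q+\psi$ is variationally convex at $x$ for $v+\nabla q(x)$ if and only if its generalized Hessian there is positive-semidefinite.

{\bf(iii)} Assertion {\rm(ii)} holds with ``is positive-semidefinite'' replaced by ``belongs to $\mathfrak T$'' for some collection $\mathfrak T$ of multifunctions that contains $\partial^2\dd_L(0,0)$ for every subspace $L\subset\R^n$.

Then {\rm(i)$\Rightarrow$(ii)$\Rightarrow$(iii)}. If $\gph\partial\psi$ is finitely stratified at $(\ox,\ov)$, all three are equivalent.
\end{Theorem}
\begin{proof}
Assume (i), and put $p:=(x,v+\nabla q(x))$. Near $p$, the graph of $\partial(q+\psi)$ agrees with a finite union of polyhedra, hence with $p+C$ for a closed cone $C$. For $c\in C$ and $t>0$ we have $N_C(c)=N_C(tc)$. Letting $t\downarrow0$ gives $N_C(c)\subset N_C(0)$. Thus $\mu_{q+\psi}$ has a local minimum at $p$, and (ii) follows from Proposition~\ref{known}(i). Implication (ii)$\Rightarrow$(iii) holds because $\dd_L$ is convex.

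Assume now (iii) and finite stratification. Take $F$, $\pi$, and $O$ from Lemma~\ref{moreau}. A Lipschitz mapping whose graph is a ${\cal C}^1$ manifold is ${\cal C}^1$. After shrinking $O$, we thus find connected open sets $O_1,\ldots,O_l$, with dense union in $O$, on which $A(\zeta):=\nabla^2F(\zeta)$ exists and is continuous.

{\em Step~1: a one-sided estimate.} Fix $\zeta\in O_i$, write $A=A(\zeta)$, and fix $\xi$ with $w:=\xi-\lm A\xi\ne0$. Let $L$ be the range of $I-\lm A$, and put $B:=A(I-\lm A)^\dagger$, where $\dagger$ denotes the pseudoinverse. The matrix $B$ is symmetric. By Lemma~\ref{moreau}, $\partial^2\psi(\pi(\zeta))(w')$ equals $Bw'+L^\perp$ for $w'\in L$ and is empty otherwise. In particular, $\nu:=A\xi-Bw\in L^\perp$. Define
$$
Q:=-B-\frac{\nu w^T+w\nu^T}{\|w\|^2},\qquad q(x):=\tfrac12\la Qx,x\ra.
$$
Then $Qw=-A\xi$ and $(Q+B)L\subset L^\perp$. By \eqref{sum}, the generalized Hessian of $q+\psi$ at the point corresponding to $\pi(\zeta)$ has graph $L\times L^\perp$, so it equals $\partial^2\dd_L(0,0)$. By (iii), $q+\psi$ is variationally convex there.

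For $\zeta'$ near $\zeta$, put $D:=A(\zeta')-A$. Proposition~\ref{known}(i) and \eqref{Axi} give
\begin{equation}\label{oneside}
0\le\big\la Q(w-\lm D\xi)+(A+D)\xi,\,w-\lm D\xi\big\ra
=\big\la(I-\lm Q)D\xi,\,w-\lm D\xi\big\ra=\la D\xi,\xi\ra+O(\|D\|^2),
\end{equation}
where we used $(I-\lm Q)w=\xi$.

{\em Step~2: $A$ is constant on $O_i$.} Suppose that $A(\zeta_0)\ne\lm^{-1}I$ for some $\zeta_0\in O_i$; otherwise there is nothing to prove. The vectors $\xi$ with $\xi\ne\lm A(\zeta_0)\xi$ form a nonempty open set. We can therefore choose $\xi_1,\ldots,\xi_N$ in it so that $\|D\|_*:=\sum_k|\la D\xi_k,\xi_k\ra|$ is a norm on symmetric matrices. Take an open ball $O'\subset O_i$ around $\zeta_0$ on which $\xi_k\ne\lm A(\zeta)\xi_k$ for all $k$, and put $\tau(\zeta):=\sum_k\la A(\zeta)\xi_k,\xi_k\ra$. For each $\zeta\in O'$ and all $\zeta'$ sufficiently close to $\zeta$, \eqref{oneside} yields
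\begin{equation}\label{tau}
\tau(\zeta')-\tau(\zeta)\ge\|D\|_*-O(\|D\|^2)\ge\tfrac12\|A(\zeta')-A(\zeta)\|_*.
\end{equation}
So the continuous function $\tau$ has a local minimum at every point of $O'$. Each set $\{\tau\ge c\}$ is then both open and closed in $O'$, and $\tau$ is constant. By \eqref{tau}, $A$ is constant near $\zeta_0$. This shows that $\{\zeta\in O_i\mid A(\zeta)=A(\zeta_0)\}$ is open. It is also closed in $O_i$, so it equals $O_i$.

{\em Step~3: polyhedrality.} By Step~2 and density, $\nabla F$ is a continuous selection on $O$ of finitely many distinct affine mappings. For each two of them, choose a hyperplane containing the set where they agree. These hyperplanes cut a small cube around $\ox+\lm\ov$ into finitely many convex cells. By connectedness, $\nabla F$ equals one affine mapping on each open cell, hence on its closure. The image of the cube under $\pi$ is therefore a finite union of polyhedra, which proves (i).
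\end{proof}

\begin{Remark}[\bf discussion on the assumptions]
{\bf(i)} A convex function has a piecewise polyhedral subgradient mapping exactly when it is piecewise linear-quadratic \cite[Proposition~12.30]{rw}. The easy implication (i)$\Rightarrow$(ii) rests on the local conical structure that also underlies the exact second-order conditions of quadratic programming \cite{con}. The substance of the theorem is the converse.

{\bf(ii)} That converse uses the test only where the subgradient graph is a ${\cal C}^1$ manifold with tangent space $L\times L^\perp$. It therefore applies equally to tests based on graphical or strict graphical derivatives.

{\bf(iii)} Finite stratification cannot be dropped. Let $\psi$ be an even ${\cal C}^{1,1}$ function on $\R$ with $\psi''(x)=1/k$ for $1/(k+1)<|x|<1/k$. Near the origin $\psi$ is convex, $\mu_\psi(0,0)=0$, and $\gph\psi'$ is locally a finite union of segments except at the origin itself. Hence assertion (ii) holds at $(0,0)$, while (i) fails.

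{\bf(iv)} The requirement that $\mathfrak T$ accept subspaces cannot be dropped either. For the indicator of a sphere, positive-definiteness is an exact test by Theorem~\ref{nlp} below.
\end{Remark}

For sets no finiteness assumption is needed, because normal vectors can be rescaled. We prepare two lemmas.

\begin{Lemma}[\bf generalized Hessians of indicator functions]\label{ind}
Let $\Om$ be closed, and let $(x,y)\in\gph N_\Om$.

{\bf(a)} $\partial^2\dd_\Om(x,ty)(w)=t\,\partial^2\dd_\Om(x,y)(w)$ for all $t>0$ and all $w$.

{\bf(b)} Every $w\in\dom\partial^2\dd_\Om(x,y)$ is orthogonal to $y$.

{\bf(c)} If $\Om$ is convex, each set $\partial^2\dd_\Om(x,y)(w)$ is invariant under adding multiples of $y$.
\end{Lemma}
\begin{proof}
The graph of $N_\Om$ is invariant under $(x,y)\mapsto(x,ty)$, which gives (a). This also shows that $\pm(0,y)$ are tangent to the graph at $(x,y)$. So (b) holds for regular normals, and it passes to the limit. If $\Om$ is convex and $(x',y')\in\gph N_\Om$, then $0\le\la y,x-x'\ra\le\la y-y',x-x'\ra$. Hence $\pm(y,0)$ belong to the regular normal cone to the graph at $(x,y)$. That cone is convex, so it is invariant under adding multiples of $(y,0)$. Passing to the limit proves (c).
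\end{proof}

The next lemma is a converse to the familiar identification of exposed faces of polyhedra; cf.\ \cite{bm}.

\begin{Lemma}[\bf identification of faces and polyhedrality]\label{ident}
Let $\Om$ be closed and convex with nonempty interior.

{\bf(a)} Let $U$ be an open convex set meeting $\Om$. If finitely many supporting hyperplanes of $\Om$ cover $U\cap\bd\Om$, then $\Om$ agrees on $U$ with a convex polyhedron.

{\bf(b)} Such a cover exists for an open ball $U$ around $\ox\in\Om$ provided that, for each $\oy\in N_\Om(\ox)$,
\begin{equation}\label{id}
\la\oy,x-\ox\ra=0\quad\text{for all }(x,y)\in\gph N_\Om\text{ near }(\ox,\oy).
\end{equation}
\end{Lemma}
\begin{proof}
Let $\Om'\supset\Om$ be the intersection of the half-spaces defined by the hyperplanes in (a). The convex set $U\cap\inte\Om'$ meets $\inte\Om$ and misses $\bd\Om$, so it lies in $\Om$. Taking closures in $U$ gives $U\cap\Om'=U\cap\Om$.

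For (b), cover the compact set of unit normals at $\ox$ by finitely many open sets $V_i\ni\oy_i$, where $\oy_i$ are unit normals at $\ox$ and \eqref{id} holds for $\oy_i$ whenever $y\in V_i$ and $x$ is near $\ox$. Every boundary point $x$ has a unit normal. Since $\gph N_\Om$ is closed, this normal lies in some $V_i$ when $x$ is near $\ox$. Then $\la\oy_i,x-\ox\ra=0$.
\end{proof}

A convex set with empty interior is treated by applying the lemma in its affine hull, where \eqref{id} remains valid.

\begin{Theorem}[\bf exactness of the semidefiniteness test characterizes polyhedra]\label{sets}
For a prox-regular set $\Om\subset\R^n$, the following are equivalent:

{\bf(i)} Near each of its points, $\Om$ agrees with a convex polyhedron.

{\bf(ii)} For every quadratic $\ph_0$ and every stationary point $\ox$ of $\ph=\ph_0+\dd_\Om$, variational sufficiency holds at $\ox$ if and only if $\partial^2\ph(\ox,0)$ is positive-semidefinite.
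\end{Theorem}
\begin{proof}
Implication (i)$\Rightarrow$(ii) follows from Theorem~\ref{functions}. Assume (ii). For $p\in\gph N_\Om$, consider the set of symmetric matrices
$$
{\cal Q}(p):=\big\{Q\;\big|\;\la Qw+z,w\ra\ge0\text{ whenever }z\in\partial^2\dd_\Om(p)(w)\big\}.
$$
It is closed, and it is nonempty by Lemma~\ref{lsc}. For $p=(x,y)$, apply (ii) to a quadratic function with gradient $-y$ at $x$ and Hessian $Q$. Proposition~\ref{known}(i) then gives
\begin{equation}\label{open}
Q\in{\cal Q}(p)\ \Longrightarrow\ Q\in{\cal Q}(p')\ \text{ for all }p'\in\gph N_\Om\text{ near }p.
\end{equation}

{\em Step~1: ${\cal Q}(p)$ is a cone.} Let $Q\in{\cal Q}(x,y)$. By Lemma~\ref{ind}(a),
$$
\{t>0\mid Q\in{\cal Q}(x,ty)\}=\{t>0\mid t^{-1}Q\in{\cal Q}(x,y)\}.
$$
This set contains $1$, is closed in $(0,\infty)$, and is open by \eqref{open}. So it equals $(0,\infty)$. Consequently $0\in{\cal Q}(p)$, and
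\begin{equation}\label{domain}
\la Qw,w\ra\ge0\quad\text{for all }Q\in{\cal Q}(p),\ w\in\dom\partial^2\dd_\Om(p).
\end{equation}

{\em Step~2: local convexity.} Fix $\ox\in\Om$. Since $0\in{\cal Q}(\ox,0)$, the function $\dd_\Om$ is variationally convex at $\ox$ for $0$. Thus, for some $\rho>0$, we have $\la y,x'-x\ra\le0$ whenever $x,x'\in\Om\cap\B_{2\rho}(\ox)$ and $y\in N_\Om(x)\cap\B_\rho(0)$. Let $c$ lie in the convex hull of $\Om\cap\B_\rho(\ox)$, and let $x$ be a nearest point to $c$ in $\Om$. Taking $y=c-x$ and averaging over $x'$ gives $\|c-x\|^2\le0$. Hence $\Om_0:=\Om\cap\B_\rho(\ox)$ is convex.

{\em Step~3: identification.} Fix $\oy\in N_\Om(\ox)$, and let $e_1,\ldots,e_n$ be the coordinate vectors. By Lemma~\ref{ind}(b) and $0\in{\cal Q}(\ox,\oy)$, the $2n$ matrices $\pm(\oy e_i^T+e_i\oy^T)$ belong to ${\cal Q}(\ox,\oy)$. By \eqref{open}, they belong to ${\cal Q}(p)$ for all $p$ near $(\ox,\oy)$. Now \eqref{domain} shows that $\dom\partial^2\dd_\Om(p)\subset\oy^\perp$ for these $p$.

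Let $\Pi$ be the projection onto $\Om_0$, so that $\Pi=I-\nabla e_1\dd_{\Om_0}$. By \eqref{Axi}, the range of $\nabla\Pi(\zeta)$ is orthogonal to $\oy$ for almost every $\zeta$ near $\ox+\oy$. The Lipschitz function $\la\oy,\Pi(\cdot)\ra$ is therefore constant near $\ox+\oy$. Since $x=\Pi(x+y)$ on $\gph N_{\Om_0}$, this is \eqref{id} for $\Om_0$. Lemma~\ref{ident} yields (i).
\end{proof}

For cones, replacing positive-semidefiniteness by another condition does not help.

\begin{Theorem}[\bf cones admitting pointbased characterizations]\label{cones}
A closed convex cone $K\subset\R^n$ is polyhedral if and only if, for quadratic $\ph_0$, variational sufficiency at a stationary point $\ox$ of $\ph=\ph_0+\dd_K$ is determined by $\ox$, $\nabla\ph_0(\ox)$, and the multifunction $\partial^2\ph(\ox,0)$.
\end{Theorem}
\begin{proof}
The ``only if'' part is contained in Theorem~\ref{sets}. For the converse, fix $\ox\in K\setminus\{0\}$ and $\oy\in N_K(\ox)$, so that $\la\oy,\ox\ra=0$. Compare the objectives
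$$
q_1(x):=-\la\oy,x\ra,\qquad q_2(x):=-\la\oy,x\ra+\la\oy,x\ra\la\ox,x-\ox\ra.
$$
Both have gradient $-\oy$ at $\ox$. The Hessian $Q=\oy\ox^T+\ox\oy^T$ of $q_2$ maps $\oy^\perp$ into $\R\oy$. By Lemma~\ref{ind}(b,c), the functions $q_1+\dd_K$ and $q_2+\dd_K$ have the same generalized Hessian at $(\ox,0)$. The first is convex. Hence the second is variationally convex, and its subdifferential is monotone around $(\ox,0)$.

Let $(x,y)\in\gph N_K$ be near $(\ox,\oy)$. The pair $(tx,y)$ also lies in this graph. Monotonicity with $t\ne1$ close to $1$ gives
$$
0\le\la Qx,x\ra=2\la\oy,x\ra\la\ox,x\ra.
$$
Since $\la\ox,x\ra>0\ge\la\oy,x\ra$, we obtain \eqref{id}.

Work in the linear span of $K$. By Lemma~\ref{ident}(b) and compactness, finitely many supporting hyperplanes cover the unit vectors of $\bd K$. Supporting hyperplanes of a cone pass through the origin, so finitely many of them cover $\bd K$. Lemma~\ref{ident}(a), with $U$ the whole space, shows that $K$ is polyhedral.
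\end{proof}

\section{Variational Sufficiency in Constrained Optimization}\label{sec:suff}

We return to arbitrary ${\cal C}^2$ objectives and describe the determining pairs of Corollary~\ref{determ}. At such pairs, variational sufficiency is equivalent to tilt stability and so has a pointbased characterization. The first result needs no constraint qualification. It covers every conic program with affine constraints.

\begin{Theorem}[\bf determining pairs for convex feasible sets]\label{convex}
Let $\Om$ be closed and convex, and let $\oy\in N_\Om(\ox)$. The pair $(\ox,\oy)$ is determining for $\dd_\Om$ if and only if $\partial^2\dd_\Om(\ox,\oy)$ is positive-definite, that is, if and only if $\ox$ is a tilt-stable minimizer of the linear function $-\la\oy,\cdot\ra$ over $\Om$.
\end{Theorem}
\begin{proof}
The linear problem is convex, so necessity follows from Corollary~\ref{determ}(b). Conversely, let $\ph=\ph_0+\dd_\Om$ satisfy \eqref{fiber} with $\ov=0$, where $\nabla\ph_0(\ox)=-\oy$, and put $Q:=\nabla^2\ph_0(\ox)$. For small $\ve>0$, apply \eqref{fiber} to the subgradient $v=-\ve\oy$. By Lemma~\ref{ind}(a), we get $\la Qw+(1-\ve)z,w\ra\ge0$ for all $z\in\partial^2\dd_\Om(\ox,\oy)(w)$. Hence $\la Qw+z,w\ra\ge\ve\la z,w\ra>0$ when $w\ne0$. This verifies Corollary~\ref{determ}(c).
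\end{proof}

Next consider the nonlinear program with ${\cal C}^2$ data
\begin{equation}\label{NLP}
\text{minimize }\ \ph_0(x)\quad\text{subject to}\quad\ph_i(x)\le0\ \ (1\le i\le l),\qquad\ph_i(x)=0\ \ (l<i\le m).
\end{equation}
Let $\Om$ be its feasible set, $\ph:=\ph_0+\dd_\Om$, and $L(x,y):=\ph_0(x)+\sum_iy_i\ph_i(x)$. Let $\ox$ be a stationary point at which the active constraint gradients are linearly independent (LICQ), and let $\oy$ now denote its multiplier. Each $(x,v)\in\gph\partial\ph$ near $(\ox,0)$ has a unique multiplier $y$ with $v=\nabla_xL(x,y)$. Let $S(x,y)$ be the subspace orthogonal to the gradients at $x$ of the equality constraints and of the inequality constraints with $y_i>0$.

By \cite[Theorem~7.3(iii)]{kmp}, strong variational sufficiency under LICQ is equivalent to positive-definiteness of $\nabla^2_{xx}L$ on this subspace. Applying this at $x$ to the objectives $\ph_0-\la v,\cdot\ra-\frac s2\|\cdot-x\|^2$, $s\in\R$, we obtain
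\begin{equation}\label{muNLP}
\mu_\ph(x,v)=\inf\big\{\la\nabla^2_{xx}L(x,y)w,w\ra\;\big|\;w\in S(x,y),\ \|w\|=1\big\}.
\end{equation}

Let $E$ consist of the indices $i>l$ and those with $\oy_i>0$, and let $J$ consist of the other active indices. Put
$$
H:=\nabla^2_{xx}L(\ox,\oy),\quad H_i:=\nabla^2\ph_i(\ox),\quad S:=S(\ox,\oy),\quad S_j:=S\cap\nabla\ph_j(\ox)^\perp\ \ (j\in J).
$$
Define the {\em nullity cone} ${\cal N}$ as the set of $w\in S$ such that
\begin{itemize}\setlength{\itemsep}{0pt}
\item $H_iw\perp S$ for every $i\in E$;
\item for every $j\in J$ with $w\in S_j$, either $\la H_jw,w\ra>0$ or $H_jw\perp S_j$.
\end{itemize}
The cone ${\cal N}$ does not depend on $\nabla^2\ph_0(\ox)$. For $J=\emptyset$, it is the relative nullity space of the active manifold in the sense of Chern and Kuiper \cite{ck}.

\begin{Theorem}[\bf pointbased conditions in nonlinear programming]\label{nlp}
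In the above setting, the following hold:

{\bf(i)} Condition \eqref{fiber} with $\ov=0$ holds if and only if $H$ is positive-semidefinite on $S$ and every $w\in S$ with $\la Hw,w\ra=0$ belongs to ${\cal N}$.

{\bf(ii)} The pair $(\ox,-\nabla\ph_0(\ox))$ is determining for $\dd_\Om$ if and only if ${\cal N}=\{0\}$. In this case variational sufficiency holds at $\ox$ if and only if $H$ is positive-definite on $S$.
\end{Theorem}
\begin{proof}
By \eqref{muNLP}, condition \eqref{fiber} says that $H+\sum_{i\in E\cup J}\eta_iH_i$ is positive-semidefinite on $S\cap\bigcap_{j\in J,\,\eta_j>0}S_j$ for all small $\eta$ with $\eta_j\ge0$ on $J$. This is equivalent to the existence of $\ve>0$ with
\begin{equation}\label{single}
H\succeq0\text{ on }S,\qquad H\pm\ve H_i\succeq0\text{ on }S\ \ (i\in E),\qquad H+\ve H_j\succeq0\text{ on }S_j\ \ (j\in J).
\end{equation}
Necessity follows by varying one coordinate of $\eta$, and sufficiency by taking convex combinations.

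Let $H\succeq0$ on a subspace $T$, and let $M$ be symmetric. We claim that $H+\ve M\succeq0$ on $T$ for small $\ve>0$ if and only if each $w\in T$ with $\la Hw,w\ra=0$ satisfies $\la Mw,w\ra>0$ or $Mw\perp T$. Necessity holds because a zero of a positive-semidefinite form lies in its kernel. For sufficiency, factor out the common kernel of the two forms on $T$. On the quotient, $M$ is positive at the nonzero zeros of $H$. Compactness of the unit sphere shows that $H+\ve M$ is positive-definite there for small $\ve>0$. Applying the claim to \eqref{single} proves (i).

If ${\cal N}=\{0\}$, then (i) and \eqref{muNLP} verify Corollary~\ref{determ}(c). If ${\cal N}$ contains a unit vector $w$, then it contains $\R w$. Choose the Hessian of the objective so that $H=I-ww^T$. Then \eqref{fiber} holds by (i), while $\mu_\ph(\ox,0)=0$. So the pair is not determining.
\end{proof}

For example, ${\cal N}=\{0\}$ at every point of a sphere. Over a sphere, therefore, variational sufficiency and tilt stability coincide for all ${\cal C}^2$ objectives. This behavior is typical.

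\begin{Corollary}[\bf generic coincidence of the two sufficiency properties]
Let $\Om\subset\R^n$ be closed and semialgebraic. There is a set $Z$ of measure zero, depending only on $\Om$, with the following property. For every ${\cal C}^2$ function $\ph_0$ and every stationary point $\ox$ of $\ph_0+\dd_\Om$ with $-\nabla\ph_0(\ox)\notin Z$, variational sufficiency at $\ox$ is equivalent to strong variational sufficiency.
\end{Corollary}
\begin{proof}
By \cite[Theorem~4.7 and Corollary~4.8]{dil}, the following holds for almost every $y$ and every $\ox$ with $y\in N_\Om(\ox)$. The function $\dd_\Om$ is prox-regular at $\ox$ for $y$. Near $(\ox,y)$ we have $\gph N_\Om=\gph N_{\cal M}$ for an analytic manifold ${\cal M}$. Moreover, $N_\Om^{-1}$ has a single-valued analytic localization around $(y,\ox)$.

Describe ${\cal M}$ by equations satisfying LICQ, and write $y=\sum_i\oy_i\nabla\ph_i(\ox)$. The tangent space to $\gph N_{\cal M}$ at $(\ox,y)$ consists of the pairs $(w,\sum_i\oy_iH_iw+\nu)$ with $w\in S$ and $\nu\perp S$. For $w\in{\cal N}$ it contains $(w,0)$, and the Lipschitz continuity of the localization forces $w=0$. Theorem~\ref{nlp}(ii) and Proposition~\ref{known} complete the proof.
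\end{proof}

\section{Applications to Conic Programming}\label{sec:conic}

We now examine conic programs at pairs that are not determining. For a closed convex cone $C$, write $C^*:=\{Y\mid\la Y,u\ra\ge0\text{ for all }u\in C\}$. The following reduction is standard; cf.\ \cite{bs}.

\begin{Lemma}[\bf reduction under strict complementarity]\label{reduce}
Let $\Om$ agree near $\ox$ with $G^{-1}(C)$, where $G$ is ${\cal C}^2$, $G(\ox)=0$, and $\nabla G(\ox)$ is surjective. Let $\ph_0$ be ${\cal C}^2$ with $\nabla\ph_0(\ox)=\nabla G(\ox)^T\bar Y$ for some $\bar Y\in\inte C^*$. Then the subgradient graphs of $\ph_0+\dd_\Om$ and $\ph_0+\dd_{G^{-1}(0)}$ agree near $(\ox,0)$.
\end{Lemma}
\begin{proof}
The subgradients of $\ph_0+\dd_\Om$ at a feasible point $x$ near $\ox$ are the vectors $v=\nabla\ph_0(x)-\nabla G(x)^TY$ with $Y\in C^*$ and $\la Y,G(x)\ra=0$. For the second function the formula is the same, with $G(x)=0$ and $Y$ arbitrary. In both cases, surjectivity forces $Y\to\bar Y$ as $(x,v)\to(\ox,0)$. For $Y\in\inte C^*$, the conditions $G(x)\in C$ and $\la Y,G(x)\ra=0$ are equivalent to $G(x)=0$.
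\end{proof}

Nonlinear second-order cone and semidefinite programs take this form under constraint nondegeneracy and strict complementarity \cite{bs}. Theorem~\ref{nlp} thus applies to them with $J=\emptyset$. When the active manifold has zero relative nullity, their variational sufficiency is the usual second-order sufficient condition. The next proposition shows what happens when the relative nullity space is a single line.

\begin{Proposition}[\bf variational sufficiency on a ray]\label{ray}
Let $\gamma\colon\R^m\to\R^k$ be ${\cal C}^2$ near the origin, with $\gamma(0)=0$ and $\nabla\gamma(0)=0$. Let $C\subset\R^k$ be a closed convex cone, and let $\bar Y\in\inte C^*$ be such that $\nabla^2\la\bar Y,\gamma\ra(0)$ is positive-definite. Suppose that, near $\ox=(1,0,0)$, the feasible set is
$$
\Om=\big\{(a,b,u)\in\R\times\R^m\times\R^k\;\big|\;u-a\gamma(b/a)\in C\big\}.
$$
Let $\ph_0(a,b,u):=\la\bar Y,u\ra+q(b,u)$, where $q$ is a quadratic form. Then $\ox$ is stationary for $\ph=\ph_0+\dd_\Om$, and variational sufficiency holds at $\ox$ if and only if
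$$
P(r):=q\big(r,\gamma(r)\big)\ge0\quad\text{for all }r\text{ near }0.
$$
If $q$ depends only on $u$, the mappings $\partial^2\ph(\ox,v)$ for $v$ near $0$ do not depend on $q$.
\end{Proposition}
\begin{proof}
Put $h(a,b):=a\gamma(b/a)$. Since $\nabla h(1,0)=0$, Lemma~\ref{reduce} applies with $G(a,b,u)=u-h(a,b)$. We may therefore replace $\Om$ by the manifold $u=h(a,b)$. The domains of the generalized Hessians at $\ox$ lie in its tangent space $\{u=0\}$. If $q$ depends only on $u$, its Hessian annihilates this space, and the last assertion follows from \eqref{sum}.

On the manifold, the objective equals $\la\bar Y,h(a,b)\ra+a^2P(b/a)$. Use this expression as the objective, and $h(a,b)-u=0$ as the constraint, in \eqref{muNLP}. By Proposition~\ref{known}(i), variational sufficiency holds if and only if
$$
F_Y(a,b):=\la Y,h(a,b)\ra+a^2P(b/a)
$$
has a positive-semidefinite Hessian for all $(a,b,Y)$ near $(1,0,\bar Y)$.

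Given a direction $(\alpha,\beta)$, put $r:=b/a$ and $e:=\beta-\alpha r$. Then $(b+t\beta)/(a+t\alpha)=r+te/(a+t\alpha)$. The coefficient of $t^2$ in the expansion of $F_Y(a+t\alpha,b+t\beta)$ is thus
\begin{equation}\label{Theta}
\Theta(\alpha,e)=\alpha^2P(r)+\alpha\la\nabla P(r),e\ra+\frac12\la\nabla^2P(r)e,e\ra+\frac1{2a}\big\la\nabla^2\la Y,\gamma\ra(r)e,e\big\ra.
\end{equation}
The pair $(\alpha,e)$ is arbitrary. Taking $e=0$ proves necessity.

For sufficiency we use the argument behind Glaeser's inequality for nonnegative functions \cite{gl}. There is $c>0$ such that the last term in \eqref{Theta} is at least $2c\|e\|^2$ for $(a,r,Y)$ near $(1,0,\bar Y)$. Choose $\rho>0$ so that, on $\B_{2\rho}(0)$, we have $P\ge0$ and the oscillation of $\nabla^2P$ is at most $2c$. Since $P(0)=0$, we have $\nabla P(0)=0$ and $\nabla^2P(0)\succeq0$. Hence $\nabla^2P\succeq-2cI$ on that ball.

Let $\|r\|\le\rho$ be so small that $\|\nabla P(r)\|\le c\rho$. Then $\Theta(0,e)\ge c\|e\|^2$. If $\|e\|\ge\rho$, we have
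$$
\Theta(1,e)\ge P(r)-c\rho\|e\|+c\|e\|^2\ge0.
$$
If $\|e\|\le\rho$, Taylor's formula gives
$$
\Theta(1,e)\ge P(r)+\la\nabla P(r),e\ra+\tfrac12\la\nabla^2P(r)e,e\ra+c\|e\|^2\ge P(r+e)\ge0.
$$
By homogeneity, $\Theta\ge0$ everywhere.
\end{proof}

\begin{Theorem}[\bf quadratic semidefinite programs encode all quartics]\label{sdp}
Let $P$ be any polynomial on $\R^m$ of degree at most four with $P(0)=0$ and $\nabla P(0)=0$. There is a quadratic form $q$ with $q(r,rr^T)=P(r)$. For any such form, the program
\begin{equation}\label{SDP}
\text{minimize }\ \operatorname{tr}U+q(b,U)\quad\text{subject to}\quad\begin{pmatrix}a&b^T\\ b&U\end{pmatrix}\succeq0
\end{equation}
satisfies variational sufficiency at $(a,b,U)=(1,0,0)$ if and only if the origin is a local minimizer of $P$.
\end{Theorem}
\begin{proof}
To obtain $q$, replace the monomials $r_ir_j$, $r_ir_jr_k$, and $r_ir_jr_kr_l$ by $b_ib_j$, $b_iU_{jk}$, and $U_{ij}U_{kl}$. For $a>0$, the constraint reads $U-bb^T/a\succeq0$. Apply Proposition~\ref{ray} with $C$ the semidefinite cone, $\gamma(r)=rr^T$, and $\bar Y=I$.
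\end{proof}

The deciding term may have exponentially high order. Take $P_\pm(r)=\sum_{i<m}(r_{i+1}-r_i^2)^2\pm r_m^4$. Variational sufficiency holds for $P_+$ and fails for $P_-$, which equals $-r_1^{2^{m+1}}$ along the curve $r_{i+1}=r_i^2$.

The difficulty is not special to the semidefinite cone. Consider programs with a quadratic objective and constraints $g_j(x)\in K$ for $j=1,\ldots,m$, where the mappings $g_j$ are affine and the cone $K$ is fixed.

\begin{Theorem}[\bf complexity dichotomy for cones]\label{dichotomy}
Let $K\subset\R^d$ be a definable closed convex cone with nonempty interior.

{\bf(i)} If $K$ is polyhedral, variational sufficiency at a stationary point $\ox$ of such a program holds if and only if $\nabla^2\ph_0$ is positive-semidefinite on the span of the critical cone. For rational data this is decidable in polynomial time.

{\bf(ii)} If $K$ is not polyhedral, there is a linear mapping $T\colon\R^3\to\R^d$, depending only on $K$, with the following property. For every $m$ and every symmetric $m\times m$ matrix $M$, the point $\ox=(1,0,0)$ is a nondegenerate and strictly complementary local minimizer of
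\begin{equation}\label{cop}
\text{minimize }\ \sum_{j=1}^mu_j+\la Mu,u\ra\quad\text{subject to}\quad T(a,b_j,u_j)\in K\ \ (j=1,\ldots,m).
\end{equation}
The generalized Hessians $\partial^2\ph(\ox,v)$ for $v$ near $0$ do not depend on $M$, while variational sufficiency holds at $\ox$ if and only if $M$ is copositive. In particular, deciding variational sufficiency is co-NP-hard.
\end{Theorem}
\begin{proof}
In case (i), the feasible set $\Om$ is a polyhedron. Let $D$ be the critical cone, that is, the set of tangent vectors to $\Om$ at $\ox$ orthogonal to $\nabla\ph_0(\ox)$, and let $Q:=\nabla^2\ph_0$. By the reduction lemma \cite[Lemma~2E.4]{dr}, the set $\gph\partial\ph-(\ox,0)$ agrees near the origin with the graph of $w\mapsto Qw+N_D(w)$. If $Q\succeq0$ on $D-D$, this mapping is monotone. Conversely, monotonicity at the pairs $(w,Qw)$ with small $w\in D$ gives $Q\succeq0$ on $D-D$. Proposition~\ref{known}(i) yields the criterion. The subspace $D-D$ is found by linear programming, and semidefiniteness is tested by Gaussian elimination.

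In case (ii), a ${\cal C}^2$ stratification \cite{dm} provides finitely many connected ${\cal C}^2$ hypersurfaces, open in $\bd K$, whose union is dense in $\bd K$. If all their second fundamental forms vanished, finitely many supporting hyperplanes would cover $\bd K$. Then $K$ would be polyhedral by Lemma~\ref{ident}(a).

So $\bd K$ has a ${\cal C}^2$ point $\oz$ with nonzero curvature in some tangent direction $e$. Let $\nu$ be the inner unit normal at $\oz$. Near $\oz$, the cone is the epigraph in the direction $\nu$ of a nonnegative convex ${\cal C}^2$ function $\phi$ on the tangent hyperplane. The function $\gamma_0(t):=\phi(\oz+te)$ satisfies $\gamma_0(0)=\gamma_0'(0)=0<\gamma_0''(0)$. Put $T(a,b,u):=a\oz+be+u\nu$. Since $K$ is a cone, near $(1,0,0)$ we have
$$
T(a,b,u)\in K\iff u\ge a\gamma_0(b/a).
$$

Proposition~\ref{ray} now applies to \eqref{cop} with $C=\R^m_+$, $\bar Y=(1,\ldots,1)$, and $\gamma(r)=(\gamma_0(r_1),\ldots,\gamma_0(r_m))$. Each $u_j$ moves only the $j$th constraint, and moves it transversally to $\bd K$. This gives nondegeneracy, and $\bar Y>0$ gives strict complementarity. Feasible points near $\ox$ have $u\ge0$, so the objective is nonnegative there and $\ox$ is a local minimizer.

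The mapping $\gamma$ sends small neighborhoods of the origin onto neighborhoods of the origin relative to $\R^m_+$. Hence $P(r)=\la M\gamma(r),\gamma(r)\ra$ is nonnegative near $0$ exactly when $\la Mu,u\ra\ge0$ for all $u\ge0$. Deciding this for integer matrices is co-NP-complete \cite{mk}.
\end{proof}

For the three-dimensional second-order cone, written as $\{(a,b,u)\mid au\ge b^2,\ a,u\ge0\}$, one can take $T=I$.

\begin{Remark}[\bf Rockafellar's version of variational sufficiency]\label{rock}
Hardness also holds for the notion of \cite{r23}. Let $\Om$ be the semidefinite cone in \eqref{SDP}, and let $\oy:=-\nabla\ph_0(\ox)$. That notion requires
$$
(x,\xi)\mapsto\ph_0(x)+\dd_\Om(x+\xi)+\tfrac c2\|\xi\|^2
$$
to be variationally convex at $(\ox,0)$ for $(0,\oy)$ when $c$ is large. Use $x$ and $x+\xi$ as variables, and put $Q:=\nabla^2\ph_0$. By Proposition~\ref{known}(i), the requirement becomes
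$$
\la Qw',w'\ra+c\|w-w'\|^2+\la z,w\ra\ge0\quad\text{for all }w',\ w,\ z\in\partial^2\dd_\Om(p)(w),\ \text{and }p\text{ near }(\ox,\oy).
$$
Minimizing over $w'$ shows that this is variational sufficiency for the quadratic objective with the same gradient at $\ox$ and with Hessian $Q_c:=cQ(cI+Q)^{-1}$. We have $Q_c\preceq Q$ and $Q_c\to Q$ as $c\to\infty$.

Let $q$ depend only on $U$, so that $P$ is a quartic form. Then $Q_c$ also acts only on $U$. By Theorem~\ref{sdp}, Rockafellar's condition holds if $P$ is positive-definite and fails if $P$ takes a negative value. Now take a graph with adjacency matrix $A$ and stability number $\alpha$, an integer $k\ge1$, and
$$
P(r):=(2k-1)\sum_{i,j}(A+I)_{ij}r_i^2r_j^2-2\|r\|^4.
$$
By the Motzkin--Straus theorem \cite{ms}, the minimum of $P$ on the unit sphere is $(2k-1)/\alpha-2\ne0$. So the condition holds exactly when $\alpha<k$.
\end{Remark}

\section{Conclusions and Future Research}\label{sec:concl}

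Pointbased characterizations of variational convexity arise from two opposite features of the feasible set. On polyhedra, positive-semidefiniteness of the generalized Hessian is an exact test for quadratic objectives, and this property characterizes local polyhedrality. At determining pairs, curvature upgrades variational convexity to its strong version, and positive-definiteness is an exact test for all smooth objectives. A nonpolyhedral definable cone is flat along its rays and curved in some direction across them. Over such cones no pointbased test exists, and variational sufficiency is co-NP-hard to decide.

Three questions remain. We have not described the determining pairs of nonlinear semidefinite programs without strict complementarity, or those of nonlinear programs without LICQ. We do not know whether the hardness in Theorem~\ref{dichotomy} extends to every nonpolyhedral cone, as the obstruction in Theorem~\ref{cones} does. Finally, Proposition~\ref{ray} suggests looking for sum-of-squares certificates of variational sufficiency in semidefinite programs whose solutions have higher rank.

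\small
\begin{thebibliography}{99}
\bibitem{aopt} {\sc A. A. Ahmadi, A. Olshevsky, P. A. Parrilo and J. N. Tsitsiklis}, {\em NP-hardness of deciding convexity of quartic polynomials and related problems}, Math. Program., 137 (2013), pp.~453--476.

\bibitem{br} {\sc M. Benko and R. T. Rockafellar}, {\em Variational sufficiency and solution stability in optimization}, arXiv:2602.18796.

\bibitem{bs} {\sc J. F. Bonnans and A. Shapiro}, {\em Perturbation Analysis of Optimization Problems}, Springer, New York, 2000.

\bibitem{bm} {\sc J. V. Burke and J. J. Mor\'e}, {\em Exposing constraints}, SIAM J. Optim., 4 (1994), pp.~573--595.

\bibitem{ck} {\sc S.-S. Chern and N. H. Kuiper}, {\em Some theorems on the isometric imbedding of compact Riemann manifolds in Euclidean space}, Ann. of Math., 56 (1952), pp.~422--430.

\bibitem{con} {\sc L. Contesse}, {\em Une caract\'erisation compl\`ete des minima locaux en programmation quadratique}, Numer. Math., 34 (1980), pp.~315--332.

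\bibitem{dr} {\sc A. L. Dontchev and R. T. Rockafellar}, {\em Implicit Functions and Solution Mappings}, 2nd edition, Springer, New York, 2014.

\bibitem{dm} {\sc L. van den Dries and C. Miller}, {\em Geometric categories and o-minimal structures}, Duke Math. J., 84 (1996), pp.~497--540.

\bibitem{dil} {\sc D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis}, {\em Generic minimizing behavior in semialgebraic optimization}, SIAM J. Optim., 26 (2016), pp.~513--534; numbering as in arXiv:1504.07694.

\bibitem{gf} {\sc H. Gfrerer}, {\em On second-order variational analysis of variational convexity of prox-regular functions}, arXiv:2408.13795.

\bibitem{go} {\sc H. Gfrerer and J. V. Outrata}, {\em Characterizations of the Aubin property of the KKT-mapping in composite optimization by SC derivatives and quadratic bundles}, arXiv:2602.05684.

\bibitem{gl} {\sc G. Glaeser}, {\em Racine carr\'ee d'une fonction diff\'erentiable}, Ann. Inst. Fourier, 13 (1963), pp.~203--210.

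\bibitem{kmp} {\sc P. D. Khanh, B. S. Mordukhovich and V. T. Phat}, {\em Variational convexity of functions and variational sufficiency in optimization}, SIAM J. Optim., 33 (2023), pp.~1121--1158; numbering as in arXiv:2208.14399.

\bibitem{kmpv} {\sc P. D. Khanh, B. S. Mordukhovich, V. T. Phat and L. D. Viet}, {\em Characterizations of variational convexity and tilt stability via quadratic bundles}, arXiv:2501.04629.

\bibitem{m06} {\sc B. S. Mordukhovich}, {\em Variational Analysis and Generalized Differentiation, I: Basic Theory}, Springer, Berlin, 2006.

\bibitem{mtw} {\sc B. S. Mordukhovich, P. Tang and C. Wang}, {\em Characterizations of strong variational sufficiency in general models of composite optimization}, arXiv:2507.09522.

\bibitem{ms} {\sc T. S. Motzkin and E. G. Straus}, {\em Maxima for graphs and a new proof of a theorem of Tur\'an}, Canad. J. Math., 17 (1965), pp.~533--540.

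\bibitem{mk} {\sc K. G. Murty and S. N. Kabadi}, {\em Some NP-complete problems in quadratic and nonlinear programming}, Math. Program., 39 (1987), pp.~117--129.

\bibitem{pr26} {\sc V. T. Phat and R. T. Rockafellar}, {\em Convexity characterizations of functions and sets via variational modulus of convexity}, arXiv:2611.39392.

\bibitem{pr98} {\sc R. A. Poliquin and R. T. Rockafellar}, {\em Tilt stability of a local minimum}, SIAM J. Optim., 8 (1998), pp.~287--299.

\bibitem{r19} {\sc R. T. Rockafellar}, {\em Variational convexity and the local monotonicity of subgradient mappings}, Vietnam J. Math., 47 (2019), pp.~547--561.

\bibitem{r23} {\sc R. T. Rockafellar}, {\em Augmented Lagrangians and hidden convexity in sufficient conditions for local optimality}, Math. Program., 198 (2023), pp.~159--194.

\bibitem{rw} {\sc R. T. Rockafellar and R. J-B. Wets}, {\em Variational Analysis}, Springer, Berlin, 1998.

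\bibitem{wdzz} {\sc S. Wang, C. Ding, Y. Zhang and X. Zhao}, {\em Strong variational sufficiency for nonlinear semidefinite programming and its implications}, SIAM J. Optim., 33 (2023), pp.~2988--3011.
\end{thebibliography}
\end{document}
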